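\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mu}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Seeding the $k$-Means Algorithm on Unbalanced Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means algorithm is usually seeded with data points and restarted a few times. Chaudhuri, Dasgupta and Vattani analyzed a version of $2$-means whose separating hyperplane is pinned to the center of mass. For that version, the start affects only the running time. We ask what happens when the hyperplane is left free, as it is in the real algorithm.

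Take two unit spherical Gaussians in $\R^d$ at a large fixed distance $\Delta$, the lighter one of weight $\rho\ge 2/(3\Delta^2)$. We find a threshold at $\rho\Delta\approx0.127$. Above it, $2$-means on infinite data separates the components from almost every start. Below it, the optimal clustering still separates them, but $2$-means does so with probability only $\exp(-\Theta(d^{\alpha}))$. This holds for uniform seeds, for $k$-means++, and even with one seed from each component. Here $\alpha=\min\{1/2,\,1/(1+\log_2\lambda)\}$, where $\lambda$ is the largest directional variance; at $\lambda=2$ there is a logarithmic correction.

The same exponent governs finite samples. Given $n\ge d^3$ points and a random first seed, {\em no} data point works as the second seed until $\ln n$ reaches order $d^\alpha$. Finally, for every fixed number of components and centers, we give a well-separated mixture on which polynomially many restarts do not suffice.
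\end{abstract}

\section{Introduction}

The $k$-means algorithm~\cite{L82} alternately assigns points to their nearest center and moves each center to the mean of its points. Its output depends on the initial centers, or {\em seeds}. In practice these are data points, picked uniformly or by the $k$-means++ rule~\cite{AV07}, and one keeps the best of several runs. How many runs are needed when the data really does come from a few well-separated Gaussians?

With two centers, the state of the algorithm is a hyperplane. Chaudhuri, Dasgupta and Vattani~\cite{CDV09} force this hyperplane through the center of mass, so that only its direction evolves. For two spherical Gaussians of any weights, they prove that the normal converges to the line through the means. In their analysis a random start costs $O(\log d)$ extra rounds and nothing else. As they point out, the pinned algorithm coincides with $2$-means when the mixture and the start are symmetric. Otherwise, $2$-means has a second degree of freedom: the {\em offset} of the hyperplane from the center of mass. We ask what the offset does while the direction is being learned.

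The answer is that in high dimension the algorithm pins itself. As long as the direction is uninformative, the projected data looks like one Gaussian, and each round roughly halves a large offset. By the time the direction is right, the hyperplane passes close to the center of mass. If one component is light, the hyperplane then cuts the heavy one and may be unable to leave it. Success depends on a race between the direction and the offset, and we determine the odds of this race.

\head{Our Results.} Let the two Gaussians have identity covariance, separation $\Delta$, and weights $\rho\le 1/2$ and $1-\rho$. The variance along the line through the means is $\lambda=1+\rho(1-\rho)\Delta^2$. Put
\begin{equation}\label{eq:Gamma}
\Gamma(d)=\begin{cases}\sqrt d & \text{if }\lambda<2,\\ \sqrt d/\ln d&\text{if }\lambda=2,\\ d^{1/(1+\log_2\lambda)}&\text{if }\lambda>2.\end{cases}
\end{equation}

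Section~\ref{sec:exact} treats infinite data. For large $\Delta$, there is a threshold at an explicit constant $\kappa_*\approx0.127$. If $\rho\Delta$ exceeds $\kappa_*$ by a fixed margin, almost every start succeeds. If $\rho\Delta<\kappa_*$ and $\rho\Delta^2\ge2/3$, the optimal clustering is still correct, but the probability of reaching a correct clustering is $\exp(-\Theta(\Gamma(d)))$ (Theorem~\ref{thm:prob}). One might expect $1/\rho$ restarts to be enough, since one of them would put a seed in each component. In fact the estimate is unchanged when the seeds are known to come from different components.

Section~\ref{sec:finite} treats $n\ge d^3$ samples, reused in every round. With the first seed random, the sample contains a second seed that works if $\ln n$ is a large multiple of $\Gamma(d)$, and contains none if it is a small multiple (Theorem~\ref{thm:finite}). The negative half covers greedy $k$-means++, farthest-first traversal, and rules that see the true labels.

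Section~\ref{sec:general} shows that more centers do not help. For all fixed $K\ge k\ge2$, there are arbitrarily well-separated mixtures of $k$ Gaussians on which $K$-means finds the components with probability smaller than every power of $1/d$ (Corollary~\ref{cor:K}). Here we prove only an upper bound on the probability.

\head{Related Work.} Most guarantees for $k$-means on mixtures assume an informative start, typically a spectral one~\cite{KK10,LZ16}. On the line, Bubeck, Meil\u{a} and von Luxburg~\cite{BML12} give conditions under which one seed in each of two Gaussians leads to the right clustering. Spurious local optima for infinite data are described in~\cite{QZC20}, and the preference of $k$-means for clusters of similar size is well documented~\cite{XWC09}. The existence of a bad fixed point is therefore no surprise. Our subject is how seldom the algorithm avoids it.

There are three kinds of earlier lower bounds. The first uses many components, so that seeds are unlikely to be allocated correctly. Awasthi et al.~\cite{ABC15} show in this way that $k$-means and $k$-means++ can fail. Jin et al.~\cite{JZB16} bound the success probability of EM by $e^{-\Omega(k)}$ for $k\ge3$. These bounds do not tend to zero for fixed $k$. The second kind uses few samples: when the noise is high and $d$ is much larger than $n$, nearly every partition is a fixed point~\cite{SL25,LSC26}. This effect disappears as $n$ grows.

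The third, and closest in spirit, is due to Zhang et al.~\cite{ZZX26}. They consider gradient EM with small steps and extra centers, on infinite data from $k\ge3$ Gaussians at separation $d^{1/2-\epsilon}$, and show that it stalls for exponential time with probability at least $1-1/k$. Our results concern $k$-means itself and a single fixed mixture. To our knowledge, no superpolynomial lower bound on the number of restarts was known for a bounded number of Gaussians and unlimited data.

\section{The Setting}\label{sec:setting}

A sample from the mixture is $X=Wb+Z$, where $b$ is a unit vector and $Z\sim N(0,I_d)$. Independently of $Z$, the scalar $W$ equals $\mu_1=(1-\rho)\Delta$ with probability $\rho\le1/2$, and $\mu_2=-\rho\Delta$ otherwise. Thus $\E X=0$. We write $\kappa=\rho\Delta$.

A hyperplane is a pair $(u,c)$, with unit normal $u$ and offset $c$. Its {\em overlap} is $x=\ip ub$, and its {\em foot} is $f=cu$. The pair $(-u,-c)$ describes the same hyperplane and has the same foot. We start from the perpendicular bisector of the two seeds and repeat the following step.

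\head{2-means-step$(u,c)$}
\begin{enumerate}
\item Compute the mean of the data in $H=\{z:\ip zu>c\}$ and the mean of the data outside $H$.
\item Return their perpendicular bisector, with the normal pointing to the first mean.
\end{enumerate}

We write $u',c',x',f'$ for the result when the means are taken under the mixture itself. An {\em $\eps$-run} is a sequence of hyperplanes with $\|u_{t+1}-u_t'\|\le\eps$ and $\|f_{t+1}-f_t'\|\le\eps$. An {\em exact run} is a $0$-run.

\head{Notation.} Let $\varphi$ be the standard normal density, $Q$ its upper tail, and $\eta=\varphi/Q$. It is classical that $0<\eta'<1$~\cite{S53}, and that $a_+<\eta(a)\le a_++0.8$, where $a_+=\max(a,0)$. The function $I(p)=\varphi(Q^{-1}(p))$ is concave and symmetric about $1/2$. On a single Gaussian, a step sends the offset $a$ to
\[ J(a)=\tfrac12\big(\eta(a)-\eta(-a)\big). \]
The map $J$ is odd, $0<J'<1$, and $J(a)\le a/2+0.4$ for $a\ge0$. Define
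\[ h(a)=2Q(a)\big(a-J(a)\big),\qquad \kappa_*=\max_{a\ge0}h(a), \]
and let $a_*$ be a maximizer. Numerically, $\kappa_*\approx0.127$ and $a_*\approx0.78$. The proofs use only $1/8<\kappa_*<\min(a_*,0.8)$ and $a_*<2$. These follow from $h(0.8)>1/8$ and $h(a)\le2aQ(a)\le2\varphi(a)$.

A hyperplane is {\em good} if it separates the two means and is at distance at least $0.4\Delta$ from each. It then misclassifies at most a fraction $Q(0.4\Delta)$ of each component. A run {\em succeeds} if its hyperplanes are good from some round on. It is {\em trapped} if $|c_t|\le a_*-\kappa$ from some round on. A trapped run eventually cuts within distance $a_*$ of the heavy mean, so for $\Delta\ge10$ it does not succeed.

Unless they are called absolute, constants may depend on the weights and means, but never on $d$ or $n$. The letter $C$ denotes a constant that can change from line to line.

\section{Exact Estimation}\label{sec:exact}

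We begin with a formula for one step. For $c=0$, the formula for the direction is that of~\cite{CDV09}. Omitted proofs are in the Appendix.

\begin{lemma}\label{lem:step}
Let $p=\E\,Q(c-xW)$, $\xi=\E\,\varphi(c-xW)$, $m=\E[W Q(c-xW)]$ and $S=\xi u+mb$. Then $p=\Pr[X\in H]$, and
\[ u'=\frac{S}{\|S\|},\qquad c'=\frac{1-2p}{2p(1-p)}\,\|S\|. \]
Moreover $\xi\le I(p)$, $\|S\|\ge\xi$, and $|x'|\ge|x|$, strictly so if $0<|x|<1$.
\end{lemma}

So the direction always improves. What happens to the offset depends on $\rho\Delta$.

\head{Large $\rho\Delta$.} Here the light component is heavy enough to drag the hyperplane out of the other one.

\begin{theorem}[Large $\rho\Delta$]\label{thm:large}
For every $\delta>0$ there is a $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $\rho\Delta\ge\kappa_*+\delta$, then every exact run with $x_0\ne0$ succeeds.
\end{theorem}

\head{Small $\rho\Delta$.} For the rest of this section and the next, we assume the following. An example is $\Delta=10$, $\rho=0.01$.

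\begin{assumption}\label{ass}
$\Delta\ge10$, $\ \frac1{2\Delta^2}\le\rho\le\frac1{50}$, and $\rho\Delta<\kappa_*$.
\end{assumption}

The next two lemmas say that a hyperplane near the center of mass cannot escape, although the objective prefers a good one.

\begin{lemma}\label{lem:trap}
If $|c|\le a_*-\kappa$, then each side of the hyperplane has mass at least $Q(a_*)\approx0.22$, and $|c'|\le (a_*-\kappa)-(\kappa_*-\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:opt}
If $\rho\Delta^2\ge2/3$ and $\Delta$ exceeds an absolute constant, then every hyperplane that minimizes the $2$-means cost is good.
\end{lemma}

When $c$ is large and $cx$ is small, a step roughly halves $c$ and multiplies $x$ by $\lambda$. The two components become distinguishable in the far cluster once $cx$ is of constant order, and this must happen within the first $\log_2c_0$ rounds. This suggests defining, for $R\ge2$,
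\[ B(R)=R\sum_{0\le t\le\log_2R}(\lambda/2)^t . \]
The function $B$ has order $R$, $R\ln R$ or $R^{\log_2\lambda}$, according as $\lambda<2$, $\lambda=2$ or $\lambda>2$. Our main structural result is that, for large offsets and positive overlaps, success begins at $x_0=\Theta(1/B(c_0))$.

\begin{theorem}[Small $\rho\Delta$]\label{thm:basin}
There are an absolute constant $C_0$ and a constant $A$ such that the following holds for every $\eps$-run.
\begin{enumerate}
\item[(a)] If $R\ge2$, $|c_0|\le R$, $\eps\le\kappa_*-\kappa$, and
\[ (|x_0|+\eps R)\,B(R)\le\frac1{C_0\lambda^{C_0}\Delta}, \]
then the run is trapped, and $|c_t|\le R+1$ for all $t$.
\item[(b)] If $c_0=R\ge A$, $x_0B(R)\ge A$ and $\eps RB(R)\le1$, then the run succeeds, and $|c_t|\le R$ for all $t$.
\end{enumerate}
\end{theorem}

\head{Effect of Initialization.} Two data points typically give $c_0$ of order $1$ and $x_0$ of order $1/\sqrt d$. To win the race, the seeds must be unusual in both respects.

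\begin{theorem}\label{thm:prob}
Let the seeds be two independent samples from the mixture, or one sample from each component, or the output of $k$-means++. As $d\to\infty$, the exact run is trapped except with probability $\exp(-\Omega(\Gamma(d)))$, and
\[ \Pr[\text{the run succeeds}]=\exp\big(-\Theta(\Gamma(d))\big). \]
\end{theorem}

\begin{proof}
Let $R=\tau\sqrt{\Gamma(d)}$ for a fixed $\tau>0$. By~\eqref{eq:Gamma}, for large $d$,
\begin{equation}\label{eq:scale}
RB(R)/\sqrt d=\Theta\big(\tau^{1+\max(1,\log_2\lambda)}\big),
\end{equation}
with implied constants independent of $\tau$.

First let the seeds $X_1,X_2$ be independent samples from prescribed components. Then $X_2-X_1=(w+g)b+Z'$, where $|w|\le\Delta$, $g\sim N(0,2)$, and $Z'\perp b$ is independent of $g$. We have $\sqrt d\le\|Z'\|\le1.5\sqrt d$ except with probability $e^{-\Omega(d)}$. The midpoint of the seeds is independent of their difference. Hence, given the difference, $c_0$ is normal with variance $1/2$ and mean at most $\Delta|x_0|$ in absolute value. Provided $R\ge2$ and $\Delta(\Delta+R)\le\sqrt d$, we get
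\begin{equation}\label{eq:typical}
\Pr\Big[|x_0|\le\frac{\Delta+R}{\sqrt d}\text{ and }|c_0|\le R\Big]\ge1-4e^{-R^2/4}-e^{-\Omega(d)}.
\end{equation}
For small $\tau$, the run is trapped on this event, by~\eqref{eq:scale} and Theorem~\ref{thm:basin}(a).

In the other direction, with probability at least $e^{-CR^2}$ we have $g\in[3R,4R]$, $\|Z'\|\le1.5\sqrt d$ and $c_0\ge R$. Then $x_0B(c_0)\ge RB(R)/\sqrt d$, and Theorem~\ref{thm:basin}(b) applies when $\tau$ is large. Averaging over the components settles the first two rules.

Relative to two independent samples, $k$-means++ has density $\|X_2-X_1\|^2/(\|X_1\|^2+\E\|X\|^2)$. This density has bounded second moment, so the upper bound transfers by Cauchy--Schwarz. It is at least $1/2$ outside an event of probability $e^{-\Omega(d)}$, so the lower bound transfers as well.
\end{proof}

Because $C_0$ is absolute, the failure persists for growing separation, up to the scale $d^{1/4}$ at which pairwise distances start to reveal the components~\cite{DS07}.

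\begin{corollary}
Let $10\le\Delta=o(d^{1/4})$ and $\rho=1/\Delta^2$. With one seed from each component, the exact run is trapped with probability tending to $1$.
\end{corollary}

\begin{proof}
Here $\lambda<2$, so $\Delta(\Delta+R)B(R)/\sqrt d\to0$ for each fixed $R$. Apply~\eqref{eq:typical} and Theorem~\ref{thm:basin}(a), and let $R\to\infty$.
\end{proof}

Only the offset is at fault. The proof of Theorem~\ref{thm:large} shows that $|x_t|\to1$ in every exact run with $x_0\ne0$, trapped or not. Such a run can therefore be repaired by one global search over offsets along its limiting normal.

\section{Finite Samples}\label{sec:finite}

We now run ordinary $2$-means on independent samples $X_1,\ldots,X_n$, using all of them in every round. The first seed is $X_1$, which amounts to choosing it uniformly. The second seed may be chosen with full knowledge of the data and the mixture. The link with Section~\ref{sec:exact} is the following lemma.

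\begin{lemma}\label{lem:uniform}
Let $n\ge d^3$. With probability tending to $1$ as $d\to\infty$, for every hyperplane with $|c|\le\sqrt{0.55\ln n}$, the empirical step produces a normal within $n^{-0.03}$ of $u'$ and a foot within $n^{-0.03}$ of $f'$.
\end{lemma}

\begin{theorem}\label{thm:finite}
There are constants $A_1,A_2>0$ such that, for $n\ge d^3$, the following holds with probability tending to $1$ as $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\ln n\le A_1\Gamma(d)$, the run seeded with $X_1,X_j$ is trapped for every $j\ne1$.
\item[(b)] If $\ln n\ge A_2\Gamma(d)$, the run seeded with $X_1,X_j$ succeeds for some $j$.
\end{enumerate}
\end{theorem}

In particular, on a sample of any polynomial size $n\ge d^3$, trying all $n-1$ second seeds and keeping the best result still splits the heavy component.

\section{More General $k$-means}\label{sec:general}

In this section the algorithm has $K$ centers and uses exact means. The data is $X=M+Z$, where $M$ is independent of $Z$ and takes finitely many values. The law of $M$ is fixed as $d\to\infty$. We place the origin at the heaviest mean and assume $\Pr[M=0]\ge1/2$. The seeds may be independent samples from the mixture, independent samples from any prescribed components, or the output of $k$-means++.

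There is no longer a single offset to track, so we track the masses of the clusters. Order the Voronoi cells $V_1,\ldots,V_K$ by decreasing mass, and let $\ell_j=-\ln\Pr[X\in V_j]$. Primes again denote values after one step, with the cells ordered afresh. Our main lemma says that small clusters grow quickly. It is a quantitative relative of the nondegeneracy theorems for Lloyd's iteration in~\cite{EJR08,PY16}.

\begin{lemma}\label{lem:mass}
There is a constant $C_K\ge1$, depending only on $K$, with the following property. If $\|\E[M\mid X\in V_j]\|\le1$ for all $j$, then the potential $\Lambda=\max_j(4C_K)^{-j}\ell_j$ satisfies $\Lambda'\le\frac34\Lambda+1$.
\end{lemma}

\begin{theorem}\label{thm:K}
For every $K\ge2$ there are $\kappa_K,R_K>0$, depending only on $K$, such that the following holds when $\E\|M\|\le\kappa_K$. For some constant $\gamma>0$ and all large $d$, with probability at least $1-\exp(-e^{\gamma(\ln d)^{1/3}})$, all $K$ centers lie within distance $R_K$ of the origin from some round on.
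\end{theorem}

\begin{corollary}\label{cor:K}
Fix $K\ge k\ge2$ and a sufficiently large $\Delta$. Let $M$ take each of the values $\Delta e_1,\ldots,\Delta e_{k-1}$ with probability $\Delta^{-3/2}$, and the value $0$ otherwise. Every optimal set of $K$ centers has a center within $\Delta/10$ of each mean. Yet, except with probability $d^{-\omega(1)}$, $K$-means ends with all its centers within $R_K$ of the origin.
\end{corollary}

\begin{proof}
Since $\E\|M\|\le k/\sqrt\Delta$, Theorem~\ref{thm:K} applies. Centers placed at the means have cost at most $d$. Now suppose that some mean is at distance more than $\Delta/10$ from all centers. Splitting the cost along a $(K+k)$-dimensional subspace that contains the means and centers, we see that it is at least $d-(K+k)+\Delta^{-3/2}(\Delta/10-\sqrt{K+k})^2$. This exceeds $d$ for large $\Delta$.
\end{proof}

This does not conflict with the approximation guarantee of~\cite{AV07}, because both the optimal and the trapped clusterings have cost $(1+o(1))d$. We do not know the exact order of the success probability for $K\ge3$.

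\appendix
\section{Appendix}

Throughout, $q=\min(p,1-p)$. If $q=Q(a)$, then
\begin{equation}\label{eq:J}
\frac{1-2q}{2q(1-q)}\,I(q)=J(a).
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:trap}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Given $W$, the event $X\in H$ is $\ip Zu>c-xW$. Its probability is $Q(c-xW)$, and $\E[Z1_{X\in H}\mid W]=\varphi(c-xW)u$. Hence $\E[X1_{X\in H}]=S$. Since $\E X=0$, the two means are $S/p$ and $-S/(1-p)$, which gives $u'$ and $c'$. Jensen's inequality gives $\xi\le I(p)$. Next,
\begin{equation}\label{eq:m}
m=\rho(1-\rho)\Delta\int_{c-x\mu_1}^{c-x\mu_2}\varphi
\end{equation}
has the sign of $x$. So $\|S\|^2=\xi^2+2\xi mx+m^2\ge\xi^2$, strictly if $x\ne0$. Finally, $1-x'^2=(1-x^2)\xi^2/\|S\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Orient the hyperplane so that $x\ge0$. Then $xW\ge-\kappa$, so $p\ge Q(c+\kappa)\ge Q(a_*)$. Also $1-p\ge\E\,Q(|c|+xW)$. The derivative of this last expression in $x$ is
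\[ \rho(1-\rho)\Delta\,\big[\varphi(|c|+x\mu_2)-\varphi(|c|+x\mu_1)\big], \]
which is nonnegative because $\mu_1\ge|\mu_2|$. Hence $1-p\ge Q(|c|)\ge Q(a_*)$.

So $q=Q(a)$ with $0\le a\le a_*$. Moreover $0\le m=-\E[W1_{X\notin H}]\le\kappa(1-p)$, and thus $\|S\|\le I(q)+\kappa(1-q)$. By~\eqref{eq:J},
\[ |c'|\le J(a)+\frac{\kappa}{2Q(a)}-\kappa\le J(a_*)+\frac{\kappa}{2Q(a_*)}-\kappa=a_*-\kappa-\frac{\kappa_*-\kappa}{2Q(a_*)}. \]
Since $2Q(a_*)\le1$, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:basin}(a)}

\begin{lemma}\label{lem:linear}
If $s=\Delta|x|(|c|+1)\le1$, then $|x'|\le\lambda e^s|x|$ and $|c'|\le J(|c|)+4s$.
\end{lemma}

\begin{proof}
The two values of $c-xW$ are the ends of an interval that contains $c$ and has length $\Delta|x|\le1$. On this interval $\varphi$ varies by a factor of at most $e^s$. By~\eqref{eq:m}, $|m|\le(\lambda-1)e^s|x|\,\xi$. The first claim follows from $|x'|\le|x|+|m|/\xi$.

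For the second, note that $\lambda\le1+\kappa\Delta\le\Delta$, so $\|S\|\le(1+e\Delta|x|)I(q)$. Also $q\ge Q(|c|+\Delta|x|)$. By~\eqref{eq:J} and $0<J'<1$,
\[ |c'|\le(1+e\Delta|x|)\,J(|c|+\Delta|x|)\le J(|c|)+\Delta|x|+es.\qedhere \]
\end{proof}

Let $\delta=\frac12\min(1,a_*-\kappa_*)$. The iterates $J^t(2)$ tend to $0$, so there is an absolute $t_*$ with $J^{t_*}(2)\le\delta$. Put $T=\lceil\log_2R\rceil+t_*$. Since $J^t(R)\le2^{-t}R+0.8$, we have $J^T(R)\le\delta$.

Let $s_i=\Delta|x_i|(|c_i|+1)$ and $\Sigma_t=\sum_{i<t}(4s_i+\eps)$. If $\Sigma_t\le\delta$, then Lemma~\ref{lem:linear} applies to the first $t$ steps. As $J$ is increasing and $1$-Lipschitz, we get for all $i\le t$
\begin{equation}\label{eq:track}
|c_i|\le J^i(R)+\delta,\qquad |x_i|\le e\lambda^i(|x_0|+i\eps).
\end{equation}
Suppose also $t<T$. With absolute constants, $|c_i|+1\le C2^{-i}R$ for $i\le t$, and $T\le CR$. Therefore
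\[ \Sigma_{t+1}\le C\Delta(|x_0|+\eps R)\,R\sum_{i<T}(\lambda/2)^i\le C\Delta\lambda^{t_*}(|x_0|+\eps R)B(R), \]
which is at most $\delta$ if $C_0$ is large. By induction, $\Sigma_T\le\delta$. Now~\eqref{eq:track} gives $|c_t|\le R+1$ for $t\le T$, and $|c_T|\le2\delta\le a_*-\kappa$. Since $\eps\le\kappa_*-\kappa$, Lemma~\ref{lem:trap} keeps $|c_t|\le a_*-\kappa<2$ for all $t\ge T$. \qed

\subsection{Proof of Theorem~\ref{thm:basin}(b)}

\head{Notation.} We follow the foot $f=yb+f^\perp$, where $y=cx$ and $f^\perp\perp b$. When $y>0$, we orient the hyperplane so that $c,x>0$. Let $\omega=\Pr[W=\mu_1\mid X\in H]$. By Lemma~\ref{lem:step}, $f'=\nu(\zeta u+\psi b)$, where
\[ \nu=\frac{1-2p}{2(1-p)},\qquad \zeta=\E[\eta(c-xW)\mid X\in H],\qquad \psi=\E[W\mid X\in H]=\Delta(\omega-\rho). \]
If $c,x>0$ and $p\le1/2$, then
\begin{equation}\label{eq:foot}
\tfrac12-p\le\nu\le\tfrac12,\qquad 0\le\psi\le\Delta,\qquad c-x\psi\le\zeta\le c+1.6 .
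\end{equation}
In that case, a step with error $\eps\le0.01$ leads to an offset of absolute value at most
\begin{equation}\label{eq:cup}
\tfrac12(c+1.6+\Delta)+\eps\le\max(c,\Delta+2).
\end{equation}
Finally, Bayes' rule and the monotonicity of $\eta$ give
\begin{equation}\label{eq:odds}
\frac{\omega}{1-\omega}=\frac{\rho}{1-\rho}\,e^D,\qquad D=\int_{c-x\mu_1}^{c-x\mu_2}\eta\ \ge\int_{c-x\Delta}^{c}a_+\,da .
\end{equation}

We first show that it is enough to reach $y\ge0.4\Delta$.

\begin{lemma}\label{lem:capture}
If $\eps\le0.01$, an $\eps$-run with $y_0\ge0.4\Delta$ succeeds, and $|c_t|\le\max(|c_0|,\Delta+2)$ for all $t$.
\end{lemma}

\begin{proof}
Let $y\ge0.4\Delta$. By~\eqref{eq:odds}, $D\ge\frac12c\min(c,x\Delta)\ge\frac12\min(y^2,\Delta y)\ge0.08\Delta^2$. The odds in~\eqref{eq:odds} are thus at least $e^{0.08\Delta^2}/(2\Delta^2)\ge14$, and $\omega\ge0.93$. Whenever $x\ge0$,
\begin{equation}\label{eq:pure}
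\omega\ge0.93\quad\Longrightarrow\quad p\le\rho/\omega\le0.022,\quad \psi\ge0.91\Delta,\quad y'\ge\nu\psi\ge0.43\Delta .
\end{equation}
So $y_t\ge0.4\Delta$ for all $t$, and~\eqref{eq:cup} bounds the offsets.

Since $c\ge4$, \eqref{eq:foot} gives $\|f'^\perp\|\le\frac{\zeta}{2c}\|f^\perp\|\le0.7\|f^\perp\|$. Eventually, then, $\|f_t^\perp\|\le0.04$ and $1-x_t^2\le10^{-4}$. The function $w\mapsto w+x\eta(c-xw)$ is increasing, so
\[ y'\le\tfrac12\big(\Delta+x\eta(c-x\Delta)\big)\le\tfrac12\big(\Delta+(y-x^2\Delta)_++0.8\big). \]
For large $t$ this gives $y_{t+1}\le\frac12\max(\Delta,y_t)+0.05\Delta$, and hence eventually $y_t\le0.55\Delta$. From then on, the heavy mean is at distance $c+x\kappa\ge0.4\Delta$ on one side of the hyperplane. The light mean is at distance $x\mu_1-y/x\ge0.42\Delta$ on the other.
\end{proof}

We turn to the theorem. For $A$ large, $\eps\le R^{-2}\le0.01$ and $R\ge\Delta+2$. If $\lambda<2$, then $B(R)\le CR$, so $y_0=x_0R\ge A/C\ge0.4\Delta$ for $A$ large, and Lemma~\ref{lem:capture} finishes the proof. Assume from now on that $\lambda\ge2$.

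\head{The limiting map.} Define
\[ \Psi(y)=\Delta\Big(\frac{\rho e^{\Delta y}}{1-\rho+\rho e^{\Delta y}}-\rho\Big),\qquad F(y)=\frac{y+\Psi(y)}2 . \]
We have $\Psi(0)=0$, $\Psi'(0)=\lambda-1\ge1$, $\Psi''(0)>0$ and $\Psi(0.4\Delta)\ge0.91\Delta$. On $[0,\infty)$, the logistic function $\Psi$ is first strictly convex and then concave. It follows that $F(y)>y$ on $(0,0.4\Delta]$. By Taylor expansion at $0$ and compactness, there are constants $y_*\in(0,0.4\Delta)$ and $\gamma>0$ with
\begin{equation}\label{eq:F}
\frac1{F(y)}\le\frac2{\lambda y}-\gamma\ \text{ on }(0,y_*],\qquad F(y)\ge(1+\gamma)y\ \text{ on }[y_*,0.4\Delta].
\end{equation}

Suppose $0<y<0.4\Delta$ and $c\ge C_1$, a large constant. Then $p\le Q(c-\Delta)\le c^{-2}$ and $x^2\le C/c^2$. By~\eqref{eq:odds}, $D\ge\Delta y\,(1-\Delta y/(2c^2))$, so $\psi\ge\Psi(y)-Cy/c^2$. Now~\eqref{eq:foot} yields
\begin{equation}\label{eq:far}
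\|f'\|\ge\ip{f'}u\ge\nu c\ge\frac c2-\frac1c,\qquad y'\ge\nu\big(y+(1-x^2)\psi\big)\ge\Big(1-\frac{C}{c^2}\Big)F(y).
\end{equation}

\head{The race.} Let $T=\lfloor\log_2R\rfloor-t_1$, where $t_1$ is a large constant fixed before $A$. We claim that, as long as $t\le T$ and $y_0,\ldots,y_t<0.4\Delta$,
\begin{equation}\label{eq:race}
c_t\ge2^{-t}R-2,\qquad y_t\ge y_0/2,\qquad y_{t+1}\ge(1-r_t)F(y_t),\quad\text{where } r_t=C4^t/R^2 .
\end{equation}
We choose $t_1$ so that for $t\le T$ we have $2^{-t}R-2\ge\max(C_1,2^{-t-1}R)$ and $(1-r_t)(1+\gamma)\ge1+\gamma/2$, and so that $\sum_{t\le T}r_t\le1/2$. The claim then follows by induction. The first bound comes from~\eqref{eq:far}. The second comes from the third at earlier times, since $F(y)\ge y$. The third comes from~\eqref{eq:far}, because
\[ \eps\le\frac1{RB(R)}\le\frac{y_0}{AR^2}\le\frac{F(y_t)}{R^2}. \]

Suppose that $y_t<0.4\Delta$ for all $t\le T$. Let $N$ be a constant integer with $(1+\gamma/2)^Ny_*\ge0.4\Delta$. By~\eqref{eq:F} and~\eqref{eq:race}, we must have $y_t<y_*$ for all $t\le T-N$. Put
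\[ z_t=\frac{(\lambda/2)^t}{y_t}\prod_{i<t}(1-r_i). \]
The first part of~\eqref{eq:F} gives $z_{t+1}\le z_t-\frac\gamma2(\lambda/2)^t$ for $t<T-N$. Since $z_{T-N}>0$,
\[ \frac1{x_0R}=z_0\ge\frac\gamma2\sum_{t<T-N}(\lambda/2)^t\ge\frac{B(R)}{CR}. \]
This contradicts $x_0B(R)\ge A$ when $A$ is large. So the run reaches $y_t\ge0.4\Delta$ by time $T$. Its offsets up to that time are at most $R$ by~\eqref{eq:cup}, and Lemma~\ref{lem:capture} completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:large} and Lemma~\ref{lem:opt}}

The $2$-means cost of a hyperplane is $\E\|X\|^2-G$, where $G=\|S\|^2/(p(1-p))$ is a positive continuous function of $(x,c)$. A step increases $G$ strictly unless the hyperplane is a fixed point. We have
\[ \sqrt G\le G_1+G_2,\qquad G_1=\frac{I(p)}{\sqrt{p(1-p)}},\qquad G_2=\frac{|m|}{\sqrt{p(1-p)}} . \]
With $p=Q(a)$, the derivative of $\ln G_1$ in $a$ is $J(a)-a$. Hence $G_1\le\sqrt{2/\pi}$, its value at $a=0$. Also $G_1\to0$ as $q\to0$, and $|m|\le\Delta q$. So for a fixed mixture, $G\to0$ as $|c|\to\infty$, uniformly in $x$.

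\begin{proof}[Proof of Theorem~\ref{thm:large}]
Along an exact run $G$ is nondecreasing, so $(x_t,c_t)$ is bounded and each of its limit points is a fixed point. Since $|x_t|\ge|x_0|>0$, Lemma~\ref{lem:step} forces $|x|=1$ at every limit point. It remains to show that a fixed threshold on the line separates the means and is more than $0.4\Delta$ from each.

Choose coordinates in which either one of the means is at $0$ and the other is at $\Delta$. Suppose that $a\le0.4\Delta$ is a fixed threshold, so the conditional means $m_-$ and $m_+$ of its two sides satisfy $m_-+m_+=2a$. For $N(w,1)$ these means are $w-\eta(w-a)$ and $w+\eta(a-w)$, both increasing in $w$. Hence $m_-\ge-\eta(-a)$ and $m_+\ge\eta(a)$. This gives $a\ge J(a)$, so $a\ge0$.

Let $\kappa_1=\kappa_*+\delta/2$. The mean $m_+$ is a weighted average of $\eta(a)\le\Delta$, with weight $Q(a)$, and a number at least $\Delta$, with weight at least $\rho\,Q(-0.6\Delta)\ge\kappa_1/\Delta$. Therefore
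\[ \frac{\varphi(a)+\kappa_1}{Q(a)+\kappa_1/\Delta}\le m_+\le2a+\eta(-a),\qquad\text{that is,}\qquad \kappa_1\Big(1-\frac{2a+\eta(-a)}\Delta\Big)\le h(a). \]
For large $\Delta$ the last inequality is false. If $a\le\sqrt\Delta$, its left side exceeds $\kappa_*$. If $\sqrt\Delta\le a\le0.4\Delta$, its left side is at least $\kappa_1/10$, while $h(a)\le2\varphi(\sqrt\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Consider any sequence of admissible mixtures with $\Delta\to\infty$, so that $\rho\to0$. The bisector of the means has $G\ge(1-o(1))\rho\Delta^2$, and hence so does an optimal hyperplane. Orient the latter so that $x\ge0$. Since $G_1^2\le2/\pi\le(3/\pi)\rho\Delta^2$, eventually $G_2\ge0.01\sqrt\rho\,\Delta$. But $m\le\kappa(1-p)$ gives $G_2\le\kappa/\sqrt q$. Thus $q\le10^4\rho\to0$, so $G_1\to0$ and $G_2^2\ge(1-o(1))\rho\Delta^2$.

On the other hand, $p\le\rho/\omega$ implies
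\[ G_2^2=\frac p{1-p}\,\Delta^2(\omega-\rho)^2\le\rho\Delta^2\omega . \]
So $\omega\to1$, and $y'\ge0.43\Delta$ by~\eqref{eq:pure}. An optimal hyperplane is a fixed point, so Lemma~\ref{lem:capture}, applied to the constant run, shows that it is good.
\end{proof}

\subsection{Proofs of the Finite Sample Bounds}

The next lemma holds for every mixture of unit spherical Gaussians.

\begin{lemma}\label{lem:centroid}
Let $V$ be a convex set of mass $p>0$. Then $\E[X\mid X\in V]$ is at distance at least $p$ from the complement of $V$, and $\|\E[Z\mid X\in V]\|\le\sqrt{2\ln(1/p)}$.
\end{lemma}

\begin{proof}
Every one-dimensional marginal of $X$ has density at most $1/2$. Given $X\in V$, the distance from $X$ to a supporting hyperplane of $V$ is therefore a nonnegative variable with density at most $1/(2p)$. Its mean is at least $p$. For the second claim, let $v$ be a unit vector and $\tau>0$. Jensen's inequality gives $\exp(\tau\E[\ip Zv\mid X\in V])\le e^{\tau^2/2}/p$. Now optimize over $\tau$.
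\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $Y_i=(1,X_i)$. Halfspaces cut out at most $(n+1)^{d+1}$ subsets of the sample, and the unit sphere of $\R^{d+1}$ has a $\frac12$-net of size $5^{d+1}$. Symmetrization and the maximal inequality for Rademacher sums give
\[ \E\sup_H\Big\|\frac1n\sum_iY_i1_{X_i\in H}-\E[Y_11_{X_1\in H}]\Big\|\le C\sqrt{\frac{d\ln n}n}\;\E\Big\|\frac1n\sum_iY_iY_i^\top\Big\|^{1/2}\le C\sqrt{\frac{d\ln n}n}. \]
The last step uses that an $n\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt d$. As $d\le n^{1/3}$, the supremum is at most $n^{-0.32}$ with probability tending to $1$.

If $|c|\le\sqrt{0.55\ln n}$, both sides have mass at least $Q(|c|+\Delta)\ge n^{-0.28}$. By Lemma~\ref{lem:centroid}, their exact means have norm $O(\sqrt{\ln n})$ and are at least $1$ apart. The empirical means are within $O(n^{-0.04}\sqrt{\ln n})$ of them. So the normal and the foot of the bisector change by $O(n^{-0.04}\ln n)$.
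\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\eps=n^{-0.03}$, and assume the event of Lemma~\ref{lem:uniform}. Follow the empirical run until its offset first exceeds $\sqrt{0.55\ln n}$ in absolute value, and continue with exact steps from there. This produces an $\eps$-run. In both parts below, Theorem~\ref{thm:basin} shows that the offsets of this $\eps$-run never exceed that level, so it is the empirical run itself. The seeds give
\[ x_0=\frac{\ip{X_j-X_1}b}{\|X_j-X_1\|},\qquad c_0=\frac{\|X_j\|^2-\|X_1\|^2}{2\|X_j-X_1\|}. \]

(a) We use the bound $\Pr[|\chi^2_d-d|>2\sqrt{dt}+2t]\le2e^{-t}$~\cite{LM00}, and $\ln n=o(d)$. With probability tending to $1$, $\|X_1\|^2=d+o(\sqrt{d\ln n})$, and for all $j\ne1$,
\[ \big|\|X_j\|^2-d\big|\le2.01\sqrt{d\ln n},\quad \|X_j-X_1\|^2=(2+o(1))d,\quad |\ip{X_j-X_1}b|\le4\sqrt{\ln n}. \]
With $R=\sqrt{0.52\ln n}$, every $j$ then has $|c_0|\le R$ and $|x_0|\le5R/\sqrt d$. Since $B$ grows polynomially, $\eps RB(R)\to0$. By~\eqref{eq:scale} and monotonicity, $RB(R)/\sqrt d$ is as small as we like if $A_1$ is small. So Theorem~\ref{thm:basin}(a) applies to every $j$.

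(b) Let $R=\tau\sqrt{\Gamma(d)}$, with $\tau$ so large that $RB(R)\ge A\sqrt d$. With probability tending to $1$, $\|X_1\|^2=d+o(R\sqrt d)$ and $\ip{X_1}b=o(R)$; condition on such an $X_1$. Let $X_j^\perp$ be the part of $X_j$ orthogonal to $b$, and consider the event
\[ \ip{X_j}b\in[2R,3R],\qquad \|X_j^\perp\|^2-d\in[4R\sqrt d,5R\sqrt d],\qquad \|X_j-X_1\|^2\in[1.9d,2.1d]. \]
The first two conditions are independent, and each has probability at least $e^{-CR^2}$. For the second, this follows from Stirling's formula for the $\chi^2_{d-1}$ density. The third fails with probability $e^{-\Omega(d)}$, which is negligible in comparison. So if $A_2$ is large, some $j$ satisfies all three with probability tending to $1$, and also $2R\le\sqrt{0.55\ln n}$. For this $j$, $c_0\in[R,2R]$, $x_0\ge R/\sqrt d$, and $\eps c_0B(c_0)\to0$. Theorem~\ref{thm:basin}(b) applies.
\end{proof}

\subsection{Proofs for More General $k$-means}

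A Voronoi diagram with $K$ centers is invariant under all translations orthogonal to some $K$-dimensional subspace. If a set $V$ with this invariance contains the ball of radius $r\le1$ about $z$, then
\begin{equation}\label{eq:ball}
2\Pr[X\in V]\ge\Pr[Z\in V]\ge\beta_K\,r^Ke^{-(\|z\|+1)^2/2},
\end{equation}
where $\beta_K>0$ depends only on $K$.

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
In this proof $C$ depends only on $K$. Let $v_i$ be the mean of $V_i$. By Lemma~\ref{lem:centroid}, $\|v_i\|\le\sqrt{2\ell_i}+1$, and $v_i$ is at distance at least $e^{-\ell_i}$ from the other means. Fix $j<K$, and put $N=\sqrt{2\ell_j}+1$ and $r=e^{-\ell_j}/2$. For $i\le j$, the new cell of $v_i$ contains the ball of radius $r$ about $v_i$. By~\eqref{eq:ball}, its mass is at least $e^{-C(\ell_j+1)}$.

Let $U$ be the union of the other new cells, and let $v=v_{j+1}$. If $\|v\|\le10(N+2)$, we use that $U$ contains the ball of radius $r$ about $v$. Otherwise $U$ contains the unit ball about $0.55v$. Indeed, the points of that ball are within $0.45\|v\|+1$ of $v$, and at least $0.55\|v\|-1-N$ from each of $v_1,\ldots,v_j$. Since $0.55^2<1/2$, in both cases~\eqref{eq:ball} shows that $U$ has mass at least $e^{-\ell_{j+1}/2-C(\ell_j+1)}$. One cell in $U$ carries at least a $1/K$ share of this. We have found $j+1$ new cells of controlled mass, so for some $C_K\ge\max(1,\ln K)$,
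\[ \ell'_{j+1}\le\tfrac12\ell_{j+1}+C_K(\ell_j+1). \]
Divide by $(4C_K)^{j+1}$, and note that $\ell_1'\le\ln K$.
\end{proof}

We must check the hypothesis of Lemma~\ref{lem:mass} in the early rounds, when some cells are still tiny. Let $\Mu$ be the span of the component means, and $P$ the projection onto it. The {\em overlap} $x$ of a set of centers is the largest value of $\|P(v-w)\|/\|v-w\|$ over pairs of centers $v\ne w$.

\begin{lemma}\label{lem:early}
There is a constant $C_2$ with the following property. Suppose every cell contains a ball of radius $r\le1$ whose center has norm at most $R$, where $R\ge1$. Put $L=R^2+\ln(1/r)$. If $C_2xL/r\le1$, then every cell $V$ has $\|\E[M\mid X\in V]-\E M\|\le1/2$, the new centers are at least $r/(C_2L)$ apart, and $x'\le C_2x(L/r)^2$.
\end{lemma}

\begin{proof}
Write $V=\{z:\ip z{u_i}\le h_i\ \forall i\}$ with unit normals $u_i$, so that $\|Pu_i\|\le x$. Let $V_s$ be obtained by adding $s$ to every $h_i$. Marginals of log-concave functions are log-concave~\cite{P73}. So the functions
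\[ g(s)=\ln\Pr[Z\in V_s],\qquad \phi(w)=\ln\Pr[w+Z\in V]\quad(w\in\Mu) \]
are concave. Also $g$ is nondecreasing, $g\le0$, and $g(-r/2)\ge-CL$ by~\eqref{eq:ball}. Thus $g$ is Lipschitz on $[-r/4,\infty)$, with constant $C_3L/r$ for some $C_3\ge4$.

For $w\in\Mu$, we have $V_{-x\|w\|}\subseteq V-w\subseteq V_{x\|w\|}$. Therefore $|\phi(w)-\phi(0)|\le CxL/r$ whenever $w$ is within distance $1$ of a component mean. This has two consequences. First, conditioning on $X\in V$ changes each mixing weight by a factor $1+O(xL/r)$, which gives the first claim. Second, by concavity, the gradient $\nabla\phi(w)=P\,\E[Z\mid w+Z\in V]$ has norm $O(xL/r)$ at each component mean. Together these show that $P\,\E[X\mid X\in V]$ is within $O(xL/r)$ of $\E M$.

Next let $s=r/(C_3L)$. Then $\Pr[X\in V_{-s}]\ge\frac12e^{g(0)-1}$, while $\Pr[X\in V]\le2e^{g(0)}$. So the mean of $V$ is at distance at least $s/(4e)$ from each bounding hyperplane of $V$. This gives the second claim, and dividing the two estimates gives the third.
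\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Let $\ell_*=5(4C_K)^K$, $\kappa_K=\frac12e^{-\ell_*}$ and $R_K=\sqrt{2\ell_*}+1$. If $\Lambda\le5$, every cell $V$ has mass at least $e^{-\ell_*}$, so $\|\E[M\mid X\in V]\|\le e^{\ell_*}\E\|M\|\le1/2$. Lemmas~\ref{lem:mass} and~\ref{lem:centroid} then show that $\Lambda'\le5$ and that the new centers lie within $R_K$ of the origin. It therefore suffices to reach $\Lambda\le5$ once.

Let $s=e^{\gamma(\ln d)^{1/3}}$. For independent seeds, except with probability $Ce^{-s^2/C}$, all $i\ne j$ satisfy
\[ \big|\|X_i\|^2-d\big|\le s\sqrt d,\qquad|\ip{X_i}{X_j}|\le s\sqrt d,\qquad\|PX_i\|\le s. \]
The same holds for $k$-means++ by Cauchy--Schwarz. Its density relative to independent samples is at most $\prod_{i\ge2}\|X_i-X_1\|^2/(d-K)$, which has bounded second moment.

On this event $x_0\le2s/\sqrt d$. The cell of $X_i$ contains the unit ball about $3sX_i/\sqrt d$, because each $z$ in that ball has
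\[ \ip z{X_i-X_j}\ge s\sqrt d\ge\tfrac12\big(\|X_i\|^2-\|X_j\|^2\big). \]
By~\eqref{eq:ball}, $\Lambda_0\le Cs^2$. Choose $T=O(\ln s)$ with $(3/4)^T\Lambda_0\le1$. We show by induction that for $t\le T$:
\begin{itemize}
\item $\Lambda_t\le(3/4)^t\Lambda_0+4$;
\item every cell contains a ball of radius $r_t=s^{-3t}$ whose center has norm at most $Cs$;
\item $x_t\le x_0\,s^{(6T+5)t}$.
\end{itemize}
Given these at time $t$, we have $L\le Cs^2$. Hence $x_tL/r_t\le x_0e^{C(\ln s)^3}\le d^{-1/4}$ if $\gamma$ is small. So Lemma~\ref{lem:early} applies, and its first conclusion lets us apply Lemma~\ref{lem:mass}. By Lemma~\ref{lem:centroid}, the new centers have norm $O(\sqrt{\Lambda_0+4})=O(s)$, uniformly in $t$. For large $d$, the conclusions of Lemmas~\ref{lem:mass} and~\ref{lem:early} now give all three statements at time $t+1$, with the balls centered at the new centers. Thus $\Lambda_T\le5$. The exceptional probability is $Ce^{-s^2/C}\le e^{-s}$.
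\end{proof}

\end{document}
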